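\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\normal}{\mathrm{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp limits on the jump size of stable Markov chains with $L$ gradient evaluations per step on Gaussian targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norton and Fox showed that taking a fixed number $L$ of Langevin steps before the Metropolis--Hastings test multiplies the expected squared jump size on Gaussian targets by $L^{2/3}$, leaving its order $d^{-1/3}$ in the dimension unchanged. We find the most that any use of $L$ gradient evaluations can achieve. Our samplers are given the gradient at the current state, make at most $L$ further adaptive evaluations per iteration, acceptance test included, and retain nothing else about the target. They need not be linear, reversible or exact. We require only stability: on every Gaussian target, a jump from equilibrium has bounded fourth moment in every direction, in units of the target's standard deviation. For $\kappa\ge2$ and $d\ge CL(L+\log\kappa)$, the largest normalized jump size that can be guaranteed in all directions, over Gaussian targets with unknown mean and precision spectrum in $[1/\kappa,1]$, is $\min\{1,L^2\kappa^{-1}d^{-1/(2L+1)}\}$, up to factors that depend only on the stability constant. With one evaluation per iteration, the order $d^{-1/3}$ therefore cannot be improved, even if exactness is relaxed to stability. The proof hides a single eigenvalue of order $d^{1/(2L+1)}$ from an arbitrary adaptive sampler. The bound is attained by hybrid Monte Carlo with substeps proportional to the element values of a Butterworth filter.
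\end{abstract}

\section{Introduction}
\label{sec:intro}

We study Markov chains that sample a Gaussian target $\pi=\normal(\mu,A^{-1})$ on $\bbR^d$ and learn about it only by evaluating the gradient
\[
 g(v)=-\nabla\log\pi(v)=A(v-\mu).
\]
Each evaluation costs one product with the precision matrix $A$. If $x\sim\pi$ and $x'$ is the next state, we measure progress in a direction $q\ne0$ by the normalized expected squared jump size
\begin{equation}
\label{eq:J}
 J(\pi,q)=\frac{\E[(q^T(x'-x))^2]}{q^TA^{-1}q}.
\end{equation}
When the chain preserves $\pi$, the lag-one autocorrelation of $q^Tx$ is $1-J(\pi,q)/2$.

Norton and Fox \cite{NF} computed jump sizes for Metropolis--Hastings (MH) algorithms with autoregressive proposals and weighed them against the number of products with $A$. For spectra in a fixed compact subset of $(0,\infty)$, their results give the jump size of order $d^{-1/3}$ for the Metropolis-adjusted Langevin algorithm (MALA) \cite{RR} and the cost of order $d^{1/4}$ for hybrid Monte Carlo (HMC) \cite{BPRSS}. They also examined what is gained by spending $L$ products on one iteration. Their answer for $L$ Langevin steps followed by a single acceptance test is a factor $L^{2/3}$ \cite[Section 6.2]{NF}. Proposals that use higher derivatives or more accurate integrators can improve the exponent of $d$ \cite{DRVZ,DSZ}.

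We ask how large the jump size can be, whatever is done with the $L$ evaluations. The sampler is given $g(x)$ and may choose $L$ further points adaptively. Any acceptance test has to be paid for from the same budget, and no other information about the target is carried between iterations. We do not require the sampler to preserve $\pi$. We require that it be \emph{stable}, meaning that on every Gaussian target the fourth-moment analogue of \eqref{eq:J} is bounded by a fixed constant. Every MH algorithm has this property, however it is tuned.

For $\kappa\ge2$ and $d\ge CL(L+\log\kappa)$, we prove that the best jump size that a stable sampler can guarantee, over all $\mu$, all $q$ and all $\kappa^{-1}I\preceq A\preceq I$, is of order
\begin{equation}
\label{eq:law}
 \min\Big\{1,\ \frac{L^2}{\kappa\, d^{1/(2L+1)}}\Big\}.
\end{equation}
The implied factors depend only on the stability constant. The impossibility half, Theorem~\ref{thm:main}, is our main result. The order \eqref{eq:law} is attained by an exact HMC algorithm, see Corollary~\ref{cor:sharp}. For bounded $\kappa$, MALA thus has the optimal order at $L=1$, while the best orders at $L=2,3,\dots$ are $d^{-1/5},d^{-1/7},\dots$.

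The usual derivation of $d^{-1/3}$ attributes it to the acceptance test, in which errors from $d$ coordinates accumulate. Our result shows that stability alone forces the same order. More generally, if stability is needed only when $A\preceq RI$, where $R\ge1$, then $d^{1/(2L+1)}$ in \eqref{eq:law} is replaced by $\min\{R,d^{1/(2L+1)}\}$. Giving up exactness therefore helps only when the available bound $R$ on the largest eigenvalue is much smaller than $d^{1/(2L+1)}$.

The obstruction is one stiff direction that the sampler cannot rule out. With $L$ evaluations it can compute $|A^Lg(x)|^2$, whose mean is $\tr A^{2L+1}$. An extra eigenvalue $t$ adds $t^{2L+1}$ to this trace, and uncertainty about the other eigenvalues masks the addition while $t^{2L+1}\ll d$. However, a sampler with two independent estimates of the trace could subtract them, and would then notice $t$ as soon as $t^{2L+1}\gg d^{1/2}$. The main work is to show that no adaptive use of $L$ evaluations can make such a comparison. This follows from a determinant identity, see Lemma~\ref{lem:rankone}.

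Earlier lower bounds are of two kinds. Those in \cite{CLACLR,LST} concern MALA and leapfrog HMC specifically. Those in \cite{CDLLN,ZS} hold for all algorithms and count the products needed to produce a Gaussian sample from scratch. They give no bound on the size of a move from an exact sample. The closest methods to ours are the reduction of adaptive algorithms to block Krylov methods by Chewi \emph{et al.} \cite{CDLLN}, also used in \cite{ZS}, and the planted eigenvalue of Simchowitz, El Alaoui and Recht \cite{SER}. We borrow both ideas. A block Krylov method receives several Krylov sequences of about full length, so it can make the comparison above. That would cost a factor of about two in the exponent of $d$, and so we keep track of the individual products.

Section~\ref{sec:samplers} defines the samplers, and Section~\ref{sec:diag} reduces them to operations on polynomials. Section~\ref{sec:hide} hides the eigenvalue, and Section~\ref{sec:jump} deduces the bound on jump size. Section~\ref{sec:examples} contains examples, including the one that attains the bound, and Section~\ref{sec:discussion} discusses its scope. The longer proofs are collected in the appendix.

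\subsection{Notation}

Throughout, $L\ge1$ is an integer and
\[
 n=2L+1,\qquad m=2L+2,\qquad r=L+2.
\]
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\ind_{\cG}$ for the indicator of an event $\cG$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript. All maps are Borel. Our $\kappa$ bounds the condition number. The exponent of spectral growth, called $\kappa$ in \cite{NF}, is $s$ here.

\section{Stable samplers}
\label{sec:samplers}

An \emph{$L$-gradient sampler} receives a state $x$, the vector $g(x)$ and a random seed independent of $x$. It evaluates $g$ at $L$ further points and returns $x'$. Each of these points, and $x'$, may be any function of what has been received before. The rule and the law of the seed may depend on $d$, $L$ and given bounds on the spectrum, but not otherwise on the target. The sampler is \emph{exact} if $x\sim\pi$ implies $x'\sim\pi$ for every Gaussian $\pi$.

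We supply $g(x)$ because it is normally stored from the previous iteration. Density ratios between evaluated points are free, since
\begin{equation}
\label{eq:ratio}
 \log\pi(x)-\log\pi(v)=\tfrac12(v-x)^T(g(v)+g(x)).
\end{equation}
A product $Av=g(x+v)-g(x)$ costs one evaluation, as does the vector $A\mu=-g(0)$. For every step size, MALA is an exact $1$-gradient sampler. The $L$-step Langevin algorithm of \cite{NF} and HMC with $L$ leapfrog steps are exact $L$-gradient samplers.

Let $K>0$ and $1\le R\le\infty$. We call a sampler \emph{$(K,R)$-stable} if, for $x\sim\pi$,
\begin{equation}
\label{eq:stable}
 \E[(q^T(x'-x))^4]^{1/2}\le K\,q^TA^{-1}q
\end{equation}
for all $\mu$, all $q$ and all positive definite $A$ with $\|A\|\le R$.

\begin{lemma}
\label{lem:exact}
Every exact sampler is $(7,\infty)$-stable.
\end{lemma}

\begin{proof}
Both $q^T(x-\mu)$ and $q^T(x'-\mu)$ have fourth moment $3(q^TA^{-1}q)^2$. Minkowski's inequality gives \eqref{eq:stable} with $K=4\sqrt3<7$.
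\end{proof}

The guaranteed jump size of a sampler is
\[
 J_\kappa=\inf\{J(\pi,q):\ \mu\in\bbR^d,\ \kappa^{-1}I\preceq A\preceq I,\ q\ne0\}.
\]
A $(K,R)$-stable sampler has $J_\kappa\le K$.

\section{Diagonalization of an adaptive sampler}
\label{sec:diag}

The proposals in \cite{NF} can be diagonalized because they are functions of $A$. A general sampler has no such structure, but it acquires one when the target is randomly translated and rotated.

Let $A$ be diagonal and let $\xi_1,\dots,\xi_r$ be independent $\normal(0,I_d)$ vectors. For a vector of real polynomials $f=(f_1,\dots,f_r)^T$ in a variable $z$, put
\[
 [f]=f_1(A)A^{1/2}\xi_1+\sum_{k=2}^r f_k(A)\xi_k\in\bbR^d.
\]
The vector $A^{1/2}\xi_1$ plays the role of $g(x)$, and $A[f]=[zf]$. Let $\eta_i\sim\normal(0,I_r)$ collect the $i$th coordinates of $\xi_1,\dots,\xi_r$. Then
\begin{equation}
\label{eq:coord}
 [f]_i=\eta_i^TD(A_{ii})f(A_{ii}),\qquad D(z)=\diag(z^{1/2},1,\dots,1).
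\end{equation}

A \emph{polynomial strategy} keeps a list of vector polynomials, which starts as the $r$ constant unit vectors. At all times it is told the inner products $[\phi]^T[\psi]$ for $\phi,\psi$ in the list. In each of $L$ rounds it chooses $v$ in the span of the list and appends $zv$. At the end it outputs some $f$ in the span of the list. Its choices are functions of the inner products and of an independent seed. The output has degree at most $L$, and its normalized squared jump in coordinate $i$ is
\[
 Y_i=A_{ii}[f]_i^2.
\]

\begin{lemma}
\label{lem:reduce}
Consider a $(K,R)$-stable $L$-gradient sampler, a number $\delta>0$, and a finite set $\mathcal D$ of positive diagonal matrices of norm at most $R$. There is a polynomial strategy such that, for all $A\in\mathcal D$ and all $i$,
\[
 \E[Y_i^2]\le2K^2,\qquad\text{and}\qquad \E[Y_i]\ge J_\kappa-\delta\quad\text{if }\kappa^{-1}I\preceq A\preceq I.
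\]
\end{lemma}

This is a version of the rotation argument of \cite{CDLLN} that preserves the number of products. Its proof is in the appendix.

Let $\cQ$ be the span of the matrix polynomials $\phi\psi^T+\psi\phi^T$, for $\phi,\psi$ in the final list. For $\Phi\in\cQ$ and $z>0$, write $\hat\Phi(z)=D(z)\Phi(z)D(z)$. By \eqref{eq:coord}, the strategy observes exactly the numbers
\begin{equation}
\label{eq:observed}
 \sum_{i=1}^d\eta_i^T\hat\Phi(A_{ii})\eta_i,\qquad\Phi\in\cQ.
\end{equation}
A large eigenvalue $t$ can contribute order $t^n$ to such a sum. The next lemma shows that, up to an error of order $t^{n/2}$, this contribution is the same multiple of $\tr\hat\Phi(t)$ for every $\Phi$. Let $\|\Phi\|_\infty$ be the maximum of $\|\Phi(z)\|$ on the complex unit circle.

\begin{lemma}
\label{lem:rankone}
Let $\rho\ge1$ and $0<t\le\rho$. There is a vector $u\in\bbR^r$ with $|u|\le1$, determined by $t$ and the final list, such that for all $\Phi\in\cQ$ and $\eta\in\bbR^r$,
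\[
 \big|\eta^T\hat\Phi(t)\eta-(u^T\eta)^2\tr\hat\Phi(t)\big|\le2(r+1)\,\rho^{n/2}\,|\eta|^2\,\|\Phi\|_\infty.
\]
\end{lemma}

\begin{proof}
If $t\le1$, take $u=0$ and use the maximum principle. Suppose that $t>1$.

We construct matrix polynomials $\Theta_0=I,\Theta_1,\dots,\Theta_L$ such that $\Theta_k^{-1}\phi$ is a polynomial in $1/z$ for every $\phi$ listed after $k$ rounds. Let $v$ be the choice in round $k+1$. Let $P$ be a real orthogonal projection of rank one whose range contains the constant term of $\Theta_k^{-1}v$, and put
\[
 \Theta_{k+1}=\Theta_k(I-P+zP),\qquad\text{so that}\qquad\Theta_{k+1}^{-1}=(I-P+z^{-1}P)\Theta_k^{-1}.
\]
The old members of the list keep the required property. The new member has it because
\[
 \Theta_{k+1}^{-1}zv=z(I-P)\Theta_k^{-1}v+P\Theta_k^{-1}v
\]
and $(I-P)\Theta_k^{-1}v$ has no constant term.

It follows that $\Psi=\Theta_L^{-1}\Phi\,\Theta_L^{-T}$ is a polynomial in $1/z$. On the unit circle $\Theta_L$ is unitary, so the maximum principle gives $\|\Psi(t)\|\le\|\Phi\|_\infty$. Now $\hat\Phi(t)=Z\Psi(t)Z^T$ with $Z=D(t)\Theta_L(t)$. The matrix $Z$ is a product of symmetric matrices whose eigenvalues are at least one. Its singular values therefore satisfy $\sigma_1\ge\dots\ge\sigma_r\ge1$, and hence
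\begin{equation}
\label{eq:det}
 \sigma_1\sigma_2\le\det Z=t^{L+1/2}\le\rho^{n/2}.
\end{equation}
Let $u$ be a leading left singular vector of $Z$ and put $\Pi=uu^T$. Since $\|(I-\Pi)Z\|=\sigma_2$,
\[
 \|\hat\Phi(t)-\Pi\hat\Phi(t)\Pi\|\le2\sigma_1\sigma_2\|\Phi\|_\infty.
\]
The linear functional $X\mapsto\eta^TX\eta-(u^T\eta)^2\tr X$ vanishes on multiples of $\Pi$ and is bounded by $(r+1)|\eta|^2\|X\|$. This proves the lemma.
\end{proof}

The matrices $I-P+zP$ are the elementary factors of Potapov \cite{Pot}. Each product with $A$ contributes one factor $t$ to \eqref{eq:det}, and the strategy can decide only how these factors are shared among the singular values.

\section{Hiding an eigenvalue}
\label{sec:hide}

We use diagonal matrices whose coordinates are divided into blocks. Block $j$ has eigenvalue $z_j$ and size $d_j\in[\bar d/2,2\bar d]$, for some number $\bar d$. Define
\begin{equation}
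\label{eq:good}
 M_j=\sum_{i\in\text{block }j}\eta_i\eta_i^T,\qquad
 \cG=\big\{\|M_j-d_jI\|\le\bar d/8\text{ for all }j\big\}.
\end{equation}
Given the block sizes, the $M_j$ are independent Wishart matrices.

In this section we take
\[
 \bar d=\frac d{m+1},\qquad z_0=\frac1\kappa,\qquad z_j=\frac{m+j}{2m}\quad(1\le j\le m).
\]
Let $\cN_0$ and $\cN_1$ be sets of integer vectors $(d_0,\dots,d_m)\in[\bar d/2,2\bar d]^{m+1}$ with sums $d$ and $d-1$, respectively. We write $\E_0$ for expectation when the block sizes are uniform on $\cN_0$. For $t>0$ we write $\E_t$ for expectation when they are uniform on $\cN_1$ and the remaining entry is $A_{dd}=t$.

\begin{theorem}
\label{thm:hide}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\kappa\ge2$ and $1\le\rho\le c_0d^{1/n}$. Then $\cN_0$, $\cN_1$ and a positive random variable $\Lambda$ with $\E_0[\ind_\cG/\Lambda]\le C$ can be chosen so that
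\begin{equation}
\label{eq:hide}
 \E_t[F(f)\mid\eta_d=\eta]\ \ge\ \E_0[\ind_\cG\,\Lambda\,F(f)]
\end{equation}
for the output $f$ of every polynomial strategy, every function $F\ge0$, every $t\in(0,\rho]$ and every $\eta$ with $|\eta|^2\le4n$.
\end{theorem}

Thus anything that a strategy is likely to do without the eigenvalue $t$, it also does with appreciable probability when $t$ is present. The proof, given in the appendix, splits the contribution of $t$ according to Lemma~\ref{lem:rankone}. The trace term, of order $t^n\ll d$, is imitated by changing the block sizes. The remainder, of order $t^{n/2}\ll d^{1/2}$, is lost in the fluctuations of the $M_j$.

\section{Expected squared jump size}
\label{sec:jump}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $L\ge1$, $\kappa\ge2$, $1\le R\le\infty$ and $d\ge CL(L+\log\kappa)$. Every $(K,R)$-stable $L$-gradient sampler on $\bbR^d$ satisfies
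\[
 J_\kappa\le\frac{CKL^2}{\kappa\,\min\{R,d^{1/(2L+1)}\}}.
\]
In particular, every exact $L$-gradient sampler has $J_\kappa\le7CL^2\kappa^{-1}d^{-1/(2L+1)}$.
\end{theorem}

We will show that the averaged jump size is a polynomial in the eigenvalue, bounded on a long interval. Its slope is then controlled by the following standard fact, compare \cite{EZ}.

\begin{lemma}
\label{lem:markov}
Let $\rho>0$ and $t_l=\rho\sin^2\frac{(2l-1)\pi}{8m}$ for $1\le l\le2m$. If a real polynomial $Q$ of degree at most $m$ has $Q(0)=0$ and $|Q(t_l)|\le1$ for all $l$, then $|Q(z)|\le10m^2z/\rho$ on $[0,\rho]$.
\end{lemma}

\begin{proof}
Let $S=\max_{[0,\rho]}|Q|$. The function $Q(\rho\sin^2(\theta/2))$ is a trigonometric polynomial of degree at most $m$. By Bernstein's inequality its derivative is bounded by $mS$. Every $\theta\in[0,\pi]$ is within $\pi/(4m)$ of some $(2l-1)\pi/(4m)$, so $S\le1+\pi S/4$ and $S\le5$. Markov's inequality now gives $|Q'|\le2m^2S/\rho$ on $[0,\rho]$. Both inequalities are in \cite[Section 5.1]{BE}.
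\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only finitely many diagonal matrices occur below. Fix $\delta>0$ and take the strategy that Lemma~\ref{lem:reduce} provides for them. From its output form
\[
 Q(z)=z|D(z)f(z)|^2=z^2f_1(z)^2+z\sum_{k=2}^rf_k(z)^2.
\]
This polynomial has degree at most $m$, vanishes at $0$, and is nonnegative for $z>0$. Let $\bar Y_j$ be the average of $Y_i$ over block $j$. By \eqref{eq:coord} and \eqref{eq:good},
\begin{equation}
\label{eq:block}
 \tfrac12Q(z_j)\le\bar Y_j\le2Q(z_j)\qquad\text{on }\cG.
\end{equation}
We claim that there are a number $\rho\in[1,d]$ with $\rho\ge c_0\min\{R,d^{1/n}\}$, and a law for $A$ with spectrum in $[1/\kappa,1]$ and $z_0=1/\kappa$, such that
\begin{equation}
\label{eq:nodes}
 \E_0[\ind_\cG Q(t_l)]\le CK,\qquad1\le l\le2m.
\end{equation}

Suppose first that $c_0d^{1/n}\ge1$. Put $\rho=\min\{R,c_0d^{1/n}\}$ and use the laws of Theorem~\ref{thm:hide}. For $\eta\sim\normal(0,I_r)$ and a unit vector $e$,
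\[
 \E\big[(e^T\eta)^2\,\ind_{\{|\eta|^2\le4n\}}\big]=\Prob(\chi^2_{r+2}\le4n)\ge\tfrac12,
\]
so the corresponding fourth moment is at least $1/4$. Take $t=t_l$, which is at most $R$. Apply \eqref{eq:hide} to $F(f)=t^2(\eta^TD(t)f(t))^4$ and integrate over $|\eta|^2\le4n$. This gives
\[
 2K^2\ge\E_t[Y_d^2]\ge\tfrac14\E_0[\ind_\cG\Lambda Q(t)^2].
\]
The Cauchy--Schwarz inequality and $\E_0[\ind_\cG/\Lambda]\le C$ yield \eqref{eq:nodes}.

Suppose next that $c_0d^{1/n}<1$. If $\kappa<16m^2$, the theorem follows from $J_\kappa\le K$. Otherwise put $\rho=1$, so that every $t_l$ lies in $[1/\kappa,1]$. Let $\E_0$ now refer to a single matrix with $2m+1$ blocks, of sizes as equal as possible. Its eigenvalues are $z_0=1/\kappa$ and $z_l=t_l$, and $\bar d=d/(2m+1)$. Then \eqref{eq:nodes} follows from \eqref{eq:block} and $\E_0[\bar Y_l]\le\sqrt2K$.

In both cases \eqref{eq:nodes} and interpolation show that the coefficients of $\ind_\cG Q$ are integrable. Hence $\E_0[\ind_\cG Q(z)]$ is a polynomial to which Lemma~\ref{lem:markov} applies. Using \eqref{eq:block} on $\cG$ and the Cauchy--Schwarz inequality on its complement,
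\[
 J_\kappa-\delta\le\E_0[\bar Y_0]\le\frac{CKm^2}{\kappa\rho}+\sqrt2K\,\Prob(\cG^c)^{1/2}.
\]
When $\bar d\ge Cr$, each block violates the condition in \eqref{eq:good} with probability at most $2e^{-c\bar d}$ \cite[Theorem 4.6.1]{V}. The hypothesis on $d$ makes $\bar d$ at least a large multiple of $L+\log\kappa$. In particular there are at most $\bar d$ blocks and $d\le\bar d^{\,2}$, so $\Prob(\cG^c)\le2\bar d e^{-c\bar d}\le(\kappa d)^{-2}$. Since $\rho\le d$, the last term is absorbed by the preceding one. Let $\delta\to0$.
\end{proof}

\section{Examples}
\label{sec:examples}

In this section $\lambda_i^2$ denote the eigenvalues of $A$, as in \cite{NF}, and $q_i$ are corresponding orthonormal eigenvectors.

\subsection{Langevin and multi-step proposals}

When $\lambda_i$ is comparable to $i^s$ and $L$ is fixed, the explicit Langevin algorithms of \cite[Theorems 6.2 and 6.4]{NF} have expected squared jump size of order $d^{-2s-1/3}$ in each eigendirection. No stable sampler with $L=1$ can guarantee a larger order in all directions on this class.

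\begin{corollary}
\label{cor:power}
Let $s\ge0$ and $d\ge CL^2$. For every $(K,\infty)$-stable $L$-gradient sampler there are a Gaussian target with $2^{-1/2}i^s\le\lambda_i\le2^si^s$ for all $i$, and a unit vector $q$, such that
\[
 \E[(q^T(x'-x))^2]\le CKL^2d^{-2s-1/(2L+1)}.
\]
\end{corollary}

\begin{proof}
Let $d'=\lceil d/2\rceil$ and consider $A=\diag(1,2^{2s},\dots,(d-d')^{2s})\oplus d^{2s}A'$. Give the first block mean zero, draw its state from equilibrium as part of the seed, and rescale the second block by $d^s$. This turns the sampler into a $(K,\infty)$-stable $L$-gradient sampler on $\bbR^{d'}$ for the precision matrix $A'$. Apply Theorem~\ref{thm:main} with $\kappa=2$. For the resulting target, every unit direction in the second block has variance at most $2d^{-2s}$.
\end{proof}

\subsection{Hybrid Monte Carlo with sine weights}

Define
\[
 a_k=2\sin\frac{(2k-1)\pi}{2n},\qquad1\le k\le n.
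\]
Given $x$ and a parameter $h_0>0$, draw $h$ uniformly from $[0,h_0]$ and $p\sim\normal(0,I)$. Set $y=x$ and, for $k=1,\dots,n$, update
\begin{equation}
\label{eq:hmc}
 p\leftarrow p-ha_kg(y)\quad(k\text{ odd}),\qquad y\leftarrow y+ha_kp\quad(k\text{ even}).
\end{equation}
Accept $y$ with probability $\min\{1,e^{-\mathcal E}\}$, where $\mathcal E$ is the change in $-\log\pi(y)+|p|^2/2$.

Since $a_k=a_{n+1-k}$, the map \eqref{eq:hmc} is a palindromic composition of shears. It is therefore reversible and volume preserving, and the algorithm is exact \cite{BS}. It evaluates $g$ at $L$ new points, the last of which is the proposal, and \eqref{eq:ratio} supplies $\mathcal E$. For fixed $h$ the proposal is autoregressive, and for $L=1$ it is the MALA proposal.

The $a_k$ are the element values of the Butterworth ladder filter. The identity \eqref{eq:ladder} behind the next theorem is classical in that setting \cite{WS}, and we include a short proof. The idea of choosing splitting coefficients to reduce the energy error on Gaussian targets comes from Blanes, Casas and Sanz-Serna \cite{BCS}. Randomizing the integration time to avoid resonance is standard \cite{AGS,BS}.

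\begin{theorem}
\label{thm:hmc}
Let $x\sim\pi$.
\begin{enumerate}
\item[(i)] If $h_0\big(\sum_i\lambda_i^{4L+2}\big)^{1/(4L+2)}\le1/8$, then for all $q$,
\begin{equation}
\label{eq:hmcjump}
 \E[(q^T(x'-x))^2]\ge\frac1{32}\sum_{i=1}^d(q^Tq_i)^2\min\{\lambda_i^{-2},n^2h_0^2\}.
\end{equation}
\item[(ii)] If the acceptance test is omitted and $h_0\max_i\lambda_i\le1/8$, then \eqref{eq:hmcjump} holds, and so does \eqref{eq:stable} with $K=7$.
\end{enumerate}
\end{theorem}

The $6$-norm of $\{\lambda_i\}$ that governs Langevin proposals in \cite{NF} is the case $L=1$ of the norm in (i).

\begin{corollary}
\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, let $K\ge7$ and
\[
 \Gamma=\min\Big\{1,\ \frac{L^2}{\kappa\min\{R,d^{1/(2L+1)}\}}\Big\}.
\]
The supremum of $J_\kappa$ over $(K,R)$-stable $L$-gradient samplers lies between $c\Gamma$ and $CK\Gamma$. If $R\ge d^{1/(2L+1)}$, an exact sampler has $J_\kappa\ge c\Gamma$.
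\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} and $J_\kappa\le K$ give the upper bound. If $R\ge d^{1/n}$, use Lemma~\ref{lem:exact} and Theorem~\ref{thm:hmc}(i) with $h_0=d^{-1/(2n)}/8$. Otherwise use Theorem~\ref{thm:hmc}(ii) with $h_0=R^{-1/2}/8$.
\end{proof}

For $K<7$, run the same samplers with probability $(K/7)^2$ and otherwise stay at $x$. They are then $(K,R)$-stable and have $J_\kappa\ge cK^2\Gamma$.

\subsection{Chains with momentum}

A momentum that persists between iterations can be treated as part of the seed, provided that its equilibrium law does not depend on the target.

\begin{corollary}
\label{cor:lift}
Let $\kappa\ge2$ and $d\ge CL(L+\log\kappa)$. Suppose that a chain on pairs $(x,p)$ uses $g(x)$ and at most $L$ further evaluations per iteration. Suppose also that it preserves $\pi\otimes\varrho$ for every Gaussian $\pi$, where $\varrho$ is a fixed law. Then there are a target with $\kappa^{-1}I\preceq A\preceq I$ and a direction $q$ for which the stationary autocorrelation of $q^Tx$ is at least $1/2$ at every lag up to
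\[
 c\,\kappa^{1/2}d^{1/(4L+2)}/L.
\]
If the chain is reversible, this holds at every lag up to $c\,\kappa\,d^{1/(2L+1)}/L^2$.
\end{corollary}

\begin{proof}
One step with $p\sim\varrho$ is an exact $L$-gradient sampler. Hence some $\pi$ and $q$ have $J=J(\pi,q)\le CL^2\kappa^{-1}d^{-1/n}$. By Minkowski's inequality the normalized jump size over $k$ steps is at most $k^2J$. For a reversible chain it is at most $kJ$, by the spectral theorem and the inequality $1-a^k\le k(1-a)$ on $[-1,1]$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For fixed $L$ and $\kappa$, the gain $L^{2/3}$ of multi-step Langevin proposals can be raised to order $d^{1/3-1/(2L+1)}$, and no further. A mixture of autoregressive proposals already achieves this. Nonlinear proposals, adaptive choice of evaluation points, other acceptance rules and bounded bias can improve the guaranteed jump size by at most a constant factor. A fixed preconditioner $V$ is covered by replacing $A$ with $V^{1/2}AV^{1/2}$.

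Three features of the model matter. First, the dependence on $d$ comes from stability on targets that are stiffer than those for which the sampler is tuned. MH algorithms have this stability automatically. For a sampler that is assumed exact only when $A\preceq I$, Theorem~\ref{thm:main} gives just $CL^2/\kappa$. Second, the sampler cannot accumulate information about the target. An adaptive algorithm could estimate $\|A\|$ over many iterations and so reduce $R$. Third, $L$ bounds the cost of every iteration. A bound on the average cost would permit occasional long trajectories.

The upper bound on jump size remains valid for any larger class of targets. We have shown that it is attained only for Gaussian targets, and only for the one-step criterion \eqref{eq:J}. We make no claim about the mixing time of \eqref{eq:hmc}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:reduce}}

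Let $A\in\mathcal D$ and let $O$ be a Haar-distributed orthogonal matrix. Run the sampler on $\normal(\mu,OAO^T)$ from $x=\mu+OA^{-1/2}\xi_1$. Then
\[
 g(x)=OA^{1/2}\xi_1,\qquad g(v)=g(x)+OAO^T(v-x),
\]
so $w=O^T(x'-x)$ is a function of $A$, $x$, $O$, $\xi_1$ and the seed. For every $\mu$ and $O$, take $q$ to be the $i$th column of $O$. This shows that $A_{ii}w_i^2$ has second moment at most $K^2$, and mean at least $J_\kappa$ if $\kappa^{-1}I\preceq A\preceq I$.

We first remove the information carried by $x$. Modify the sampler to return $x$ whenever $|x'-x|>T$. The second moment above does not increase. The mean decreases by at most
\[
 A_{ii}\E[|w|^4]/T^2\le A_{ii}K^2(\tr A^{-1})^2/T^2,
\]
which is below $\delta/2$ throughout $\mathcal D$ for large $T$. Now let $\mu\sim\normal(0,\sigma^2I)$. The law of $(x,O,\xi_1)$ is within total variation distance $\E[|A^{-1/2}\xi_1|]/\sigma$ of the law under which $x\sim\normal(0,\sigma^2I)$ is independent of $(O,\xi_1)$. Since $|w|\le T$, for large $\sigma$ the variables $A_{ii}w_i^2$ satisfy both bounds of the lemma under the latter law. We adopt that law and count $x$ as part of the seed.

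It remains to generate $w$ by a polynomial strategy. We reveal $O$ only as it is needed. At each stage its restriction to a subspace $U$ is known, and maps $U$ onto a subspace $U'$. Initially both are $\{0\}$. By invariance of Haar measure, $O$ is conditionally uniform among the orthogonal extensions of this restriction. There are two ways to extend it.
\begin{enumerate}
\item[(a)] To find $Oa$ for $a\notin U$, normalize the component of $a$ orthogonal to $U$. Its image is a uniform unit vector orthogonal to $U'$, which we draw from the seed.
\item[(b)] To find $O^Tb$ for $b\notin U'$, normalize the component of $b$ orthogonal to $U'$. Its preimage is a uniform unit vector orthogonal to $U$. For this we take the normalized projection onto $U^\perp$ of the next unused vector among $\xi_2,\dots,\xi_r$.
\end{enumerate}
Start by applying (a) to $A^{1/2}\xi_1$. For each evaluation point $v$, apply (b) to $v-x$ and then (a) to $AO^T(v-x)$. Finish by applying (b) to $x'-x$. No extension is made when the vector already lies in the known subspace. Operation (b) is used at most $L+1=r-1$ times, and each $\xi_k$ is independent of the construction until it is used. Hence $w$ has the correct law.

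By induction, $U$ has an orthonormal basis of vectors $[\phi]$ with $\phi$ in the span of the list. Each evaluation has $O^T(v-x)=[\psi]$ for some $\psi$ in that span, and requires only that $z\psi$ be appended. All coefficients, and all vectors passed to the sampler, are computed from the seed and the inner products, by rules that do not involve $A$. This is a polynomial strategy with $[f]=w$. \qed

\subsection{Proof of Theorem~\ref{thm:hide}}

Let $\cM$ be the Euclidean space of tuples $M=(M_0,\dots,M_m)$ of symmetric $r\times r$ matrices, with $M\cdot M'=\sum_j\tr(M_jM_j')$. We identify $\hat\Phi$ with the tuple $(\hat\Phi(z_j))_j$. Under $\E_0$ the observation \eqref{eq:observed} is then $\hat\Phi\cdot M$. So, for a fixed seed, the strategy makes finitely many adaptive linear measurements of $M$. We let it run on every $M\in\cM$, choosing zero whenever its rule is undefined. Write $f_M$ for its output and $\cQ_M\subset\cM$ for the span of the directions it measures.

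We need two lemmas. The first allows a translation of $M$ to be altered in the unmeasured directions, even though those directions depend on $M$.

\begin{lemma}
\label{lem:shear}
Fix the seed and $\Delta\in\cM$. Let $\Delta'(M)\in\cM$ depend on $M$ only through the measurements, and suppose that $\Delta'(M)-\Delta\perp\cQ_M$. Then, for all nonnegative functions $F$ and $p$,
\[
 \int F(f_{M+\Delta})\,p(M)\,\dd M=\int F(f_M)\,p(M-\Delta'(M))\,\dd M.
\]
\end{lemma}

\begin{proof}
Let $S(M)=M+\Delta-\Delta'(M)$. By induction over the measurements, the runs on $M$ and $S(M)$ coincide. We claim that $S$ preserves Lebesgue measure.

Orthonormalize the measured directions in order of appearance, skipping dependent ones. Complete them by a fixed rule to an orthonormal basis $e_1,e_2,\dots$ of $\cM$, and put $y_i=e_i\cdot M$. Each $e_i$ is a function of $y_1,\dots,y_{i-1}$, so $M\mapsto y$ is a bijection. It preserves the norm and, by successive conditioning, the standard Gaussian measure. It therefore preserves Lebesgue measure. The event $\dim\cQ_M=k$ is determined by $y_1,\dots,y_k$. On this event $S$ fixes $y_1,\dots,y_k$ and translates the other coordinates by a function of $y_1,\dots,y_k$. Fubini's theorem proves the claim.

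The left side of the identity equals $\int F(f_M)p(M-\Delta)\,\dd M$. Replacing $M$ by $S(M)$ gives the right side.
\end{proof}

Let $W_a$ be the density of the $r\times r$ Wishart distribution with $a$ degrees of freedom and identity scale.

\begin{lemma}
\label{lem:wishart}
Let $\bar d\ge4r$, $0<\epsilon\le1/8$ and $a,a-k\in[\bar d/2,2\bar d]$. Let $X$ and $H$ be symmetric. If $|k|\le\epsilon\bar d$, $|H|\le\epsilon\bar d^{\,1/2}$ and $\|X\|\le\bar d/8$, then
\[
 \big|\log W_{a-k}\big((a-k)I+X-H\big)-\log W_a(aI+X)\big|\le C_1\epsilon\,\big(r^2+|X|^2/\bar d\,\big).
\]
\end{lemma}

\begin{proof}
Treat $a$ as a real variable. Up to a constant depending only on $r$, the function $\omega(a,X)=\log W_a(aI+X)$ equals
\[
 \omega_0(a)+\frac{a-r-1}2\log\det(I+X/a)-\frac12\tr X,
\]
where
\[
 \omega_0(a)=\frac{r(a-r-1)}2\log a-\frac{ra}2(1+\log2)-\sum_{i=0}^{r-1}\log\Gamma\Big(\frac{a-i}2\Big).
\]
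From $|(\log\Gamma)'(y)-\log y|\le1/y$ we obtain $|\omega_0'(a)|\le Cr^2/\bar d$. If $x_1,\dots,x_r$ are the eigenvalues of $X/a$, then
\begin{align*}
 \partial_a\omega&=\omega_0'(a)+\frac12\sum_i\Big(\log(1+x_i)-\frac{x_i}{1+x_i}\Big)+\frac{r+1}{2a}\sum_i\frac{x_i}{1+x_i},\\
 \nabla_X\omega&=-\tfrac12(aI+X)^{-1}\big(X+(r+1)I\big).
\end{align*}
For $a\in[\bar d/2,2\bar d]$ and $\|X\|\le\bar d/4$ we have $|x_i|\le1/2$, and so
\[
 |\partial_a\omega|\le C\big(r^2+|X|^2/\bar d\,\big)/\bar d,\qquad|\nabla_X\omega|\le C\big(|X|+r^{3/2}\big)/\bar d.
\]
Integrate first from $a$ to $a-k$, and then from $X$ to $X-H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Put $\epsilon=c_1n^{-3}$. We take $c_1$ small, and then $c_0$ small in terms of $c_1$. Fix the seed, $t\in(0,\rho]$ and $\eta$ with $|\eta|^2\le4n$.

\emph{The extra eigenvalue translates $M$.} Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials, of degree $n$, for the nodes $z_1,\dots,z_m$, and put $\ell_0=0$. These nodes lie in $[1/2,1]$ and have spacing $1/(2m)$. For complex $z$ with $|z|\le\tau$, where $\tau\ge1$,
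\begin{equation}
\label{eq:lagrange}
 \sum_{j=1}^m|\ell_j(z)|\le\sum_{j=1}^m\frac{(4m\tau)^n}{(j-1)!\,(m-j)!}=\frac{(8m\tau)^n}{n!}\le(22\tau)^n,
\end{equation}
because $(n+1)^n/n!\le e^n$. Define $\Delta\in\cM$ by
\[
 \Delta_j=\ell_j(t)\,D(z_j)^{-1}D(t)\,\eta\eta^TD(t)D(z_j)^{-1}.
\]
For every $\Phi$ of degree at most $2L$, interpolation gives $\hat\Phi\cdot\Delta=\eta^T\hat\Phi(t)\eta$. Hence, under $\E_t$ and given $\eta_d=\eta$, the output is $f_{M+\Delta}$.

\emph{An equivalent translation.} For the run on a given $M$, take $u$ from Lemma~\ref{lem:rankone} and set $b_j=(u^T\eta)^2\ell_j(t)$. The function $\tr\hat\Phi(z)$ is a polynomial of degree at most $n$, so
\[
 \hat\Phi\cdot(b_jI)_j=(u^T\eta)^2\tr\hat\Phi(t).
\]
By \eqref{eq:lagrange} with $\tau=1$, and since $z_j\ge1/2$ for $j\ge1$, we have $\|\Phi\|_\infty\le2\cdot22^n|\hat\Phi|$, with the norm of $\cM$ on the right. Lemma~\ref{lem:rankone} therefore shows that the projection of $\Delta-(b_jI)_j$ onto $\cQ_M$ has norm at most $16n(r+1)22^n\rho^{n/2}$.

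Let $k_j=\lfloor b_j\rfloor$ for $j\ge1$, and $k_0=1-\sum_{j\ge1}k_j$. Since $\sum_jb_j=(u^T\eta)^2\in[0,4n]$, we have $|k_0|\le4n$. Let $H$ be the projection of $\Delta-(k_jI)_j$ onto $\cQ_M$, and put
\[
 \Delta'(M)=(k_jI)_j+H.
\]
This satisfies the hypotheses of Lemma~\ref{lem:shear}. The preceding estimates, and \eqref{eq:lagrange} with $\tau=\rho$, give an absolute constant $C_2\ge1$ such that
\begin{equation}
\label{eq:small}
 \max_j|k_j|\le C_2^n\rho^n\le\epsilon\bar d,\qquad|H|\le C_2^n\rho^{n/2}\le\epsilon\bar d^{\,1/2}.
\end{equation}
The second inequality in each pair holds for small $c_0$, because $\rho^n\le c_0^n(n+2)\bar d$. As $\rho\ge1$, it also follows that $\bar d\ge\epsilon^{-2}$.

\emph{The block sizes.} Let $\cN_0$ consist of the integer vectors with sum $d$ that satisfy $|d_j-\bar d|\le\bar d/(8m)$ for $1\le j\le m$. Let $\cN_1$ consist of those with sum $d-1$ that satisfy $|d_j-\bar d|\le\bar d/(8m)+\epsilon\bar d$ for $1\le j\le m$. For small $c_1$ all entries, including $d_0$, lie in $[\bar d/2,2\bar d]$, and
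\[
 \#\cN_1/\#\cN_0\le(1+32m\epsilon)^m\le2.
\]
By \eqref{eq:small} and $\sum_jk_j=1$, subtraction of $(k_j)_j$ maps $\cN_0$ injectively into $\cN_1$.

For block sizes in $\cN_0$, let $X=(M_j-d_jI)_j$ and
\[
 \Lambda=\tfrac12\exp\big\{-C_1\epsilon\,(2n^3+|X|^2/\bar d\,)\big\}.
\]
This variable does not depend on $t$, $\eta$ or the strategy. Under $\E_t$, the tuple $M$ is independent of $\eta_d$ and has density $p(M)=(\#\cN_1)^{-1}\sum_{\cN_1}\prod_jW_{d_j}(M_j)$. Since $(m+1)r^2\le2n^3$, Lemma~\ref{lem:wishart} gives, for every $M$,
\begin{align*}
 p(M-\Delta'(M))&\ge\frac1{2\,\#\cN_0}\sum_{\cN_0}\prod_{j=0}^mW_{d_j-k_j}(M_j-k_jI-H_j)\\
 &\ge\frac1{\#\cN_0}\sum_{\cN_0}\ind_\cG\,\Lambda\prod_{j=0}^mW_{d_j}(M_j).
\end{align*}
Multiply by $F(f_M)$, integrate over $M$, and apply Lemma~\ref{lem:shear}. Averaging over the seed gives \eqref{eq:hide}.

\emph{The moment of $1/\Lambda$.} Given the block sizes, each entry $x$ of $X$ is a sum of at most $2\bar d$ independent centred variables, each a product of two standard normal variables less its mean. Bernstein's tail inequality \cite[Theorem 2.8.1]{V} gives $\Prob(|x|\ge y)\le2\exp(-c_2y^2/\bar d)$ for $0\le y\le\bar d$. Since $|x|\le\bar d$ on $\cG$, integration gives $\E_0[\ind_\cG\exp(c_2x^2/(2\bar d))]\le3$. There are at most $2n^3$ entries. If $4C_1c_1\le c_2$, convexity of the exponential therefore gives $\E_0[\ind_\cG\exp(C_1\epsilon|X|^2/\bar d)]\le3$. Hence $\E_0[\ind_\cG/\Lambda]\le6e^{2C_1c_1}$.
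\end{proof}

\subsection{Proof of Theorem~\ref{thm:hmc}}

Define polynomials in $\zeta$ by $P_{-1}=P_0=1$ and $P_k=P_{k-2}+a_k\zeta P_{k-1}$ for $1\le k\le n$.

\begin{lemma}
\label{lem:ladder}
These polynomials satisfy
\begin{equation}
\label{eq:ladder}
 P_n(\zeta)-P_{n-1}(\zeta)=2\zeta^n.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=\pi/(2n)$ and $N_{k,j}=\prod_{l=k-j+1}^{k+j}\sin(l\gamma)$, with $N_{k,0}=1$. For $j\ge1$ we have $N_{-1,j}=N_{0,j}=0$, and the product formulas for sines give
\[
 N_{k,j}-N_{k-2,j}=N_{k-1,j-1}\sin((2k-1)\gamma)\sin(2j\gamma).
\]
By induction on $k$, for $j<n$ the coefficient of $\zeta^j$ in $P_k$ is $2^jN_{k,j}/\prod_{l=1}^j\sin(2l\gamma)$. Since $\sin((n+l)\gamma)=\cos(l\gamma)$ is even in $l$, we have $N_{n,j}=N_{n-1,j}$. Only the term in $\zeta^n$ survives in the difference. Its coefficient is $\prod_ka_k=\prod_k|1-e^{\ii(2k-1)\pi/n}|=2$, because the points $e^{\ii(2k-1)\pi/n}$ are the roots of $\zeta^n+1$.
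\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hmc}]
Fix $h$ and an eigendirection with eigenvalue $\lambda^2$, and put $w=h\lambda$. In that direction the scaled position $X=\lambda(x-\mu)$ and the momentum $p$ are independent standard normal variables. The updates \eqref{eq:hmc} become $p\leftarrow p-a_kwX$ and $X\leftarrow X+a_kwp$. By induction they take the complex initial value $(1,\ii)$ to $(P_{n-1}(\ii w),\ii P_n(\ii w))$.

Put $B(\zeta)=P_{n-1}(\zeta)+\zeta^n$, and write $B(\ii w)=G+\ii S$ with $G,S$ real. By \eqref{eq:ladder}, the complete update has matrix
\[
 U=\begin{pmatrix}G&S+\beta\\-S+\beta&G\end{pmatrix},\qquad\beta=(-1)^{L+1}w^n.
\]
Since $\det U=1$, we have $|B(\ii w)|^2=1+w^{2n}$. The proposed change in $X$ is a centred normal variable with variance $V(w)=|P_{n-1}(\ii w)-1|^2$.

\emph{The proposed jump.} If $\operatorname{Re}\zeta>0$, then $P_k/P_{k-1}=a_k\zeta+P_{k-2}/P_{k-1}$ has positive real part by induction, so $B=(P_n+P_{n-1})/2\ne0$. Also $B(\zeta)B(-\zeta)=1-\zeta^{2n}$. The roots of $B$ are therefore $-e^{\ii j\pi/n}$ for $|j|\le L$. The continuous argument $\theta(w)$ of $B(\ii w)$, with $\theta(0)=0$, satisfies
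\[
 \theta'(w)=\sum_{j=-L}^L\frac{\cos(j\pi/n)}{|\ii w+e^{\ii j\pi/n}|^2}\in\Big[\frac{64}{81}T,\frac{64}{49}T\Big]\quad\text{for }0\le w\le\tfrac18,
 \qquad T=\frac1{\sin(\pi/(2n))}\ge\frac{2n}\pi.
\]
In both parts of the theorem $w$ is uniform on $[0,w_0]$, where $w_0=h_0\lambda\le1/8$. Let $\theta_0=\theta(w_0)$, so that $\theta_0\ge nw_0/2$. A change of variable and the bound $1-\sin\theta_0/\theta_0\ge\min\{1,\theta_0^2\}/7$ give
\[
 \E\big[|e^{\ii\theta(w)}-1|^2\big]\ge\frac{98}{81}\Big(1-\frac{\sin\theta_0}{\theta_0}\Big)\ge\frac1{25}\min\{1,n^2w_0^2\}.
\]
As $|B(\ii w)|\ge1$, we have $V(w)^{1/2}\ge|e^{\ii\theta(w)}-1|-w^n$. Moreover $w^n\le\min\{1,nw_0\}/64$. Minkowski's inequality now yields
\begin{equation}
\label{eq:V}
 \E[V(w)]\ge\tfrac1{30}\min\{1,n^2h_0^2\lambda^2\}.
\end{equation}

Given $h$, the variable $Z=q^T(y-x)$ is centred normal with variance $\sum_i(q^Tq_i)^2V(h\lambda_i)/\lambda_i^2$. Without the acceptance test, \eqref{eq:V} gives \eqref{eq:hmcjump}. Also $V(w)^{1/2}\le2+2w^n\le2+2^{-8}$, so $\E[Z^4]^{1/2}\le\sqrt3\,(2+2^{-8})^2q^TA^{-1}q\le7q^TA^{-1}q$. This proves (ii).

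\emph{The acceptance test.} The matrix $U^TU-I$ has trace $4\beta^2$ and determinant $-4\beta^2$. Given $h$, one eigendirection therefore contributes a term with mean $2\beta^2$ and variance $4\beta^2+8\beta^4$ to $\mathcal E$, and different directions contribute independently. Under the hypothesis of (i), $\varepsilon=\sum_i(h\lambda_i)^{2n}\le8^{-6}$, so
\[
 \E[\mathcal E^2\mid h]\le4\varepsilon+12\varepsilon^2\le128^{-2}.
\]
The probability of rejection is at most $|\mathcal E|$. By the Cauchy--Schwarz inequality,
\[
 \E[(q^T(x'-x))^2\mid h]\ge\E[Z^2\mid h]-\E[Z^2|\mathcal E|\mid h]\ge\Big(1-\frac{\sqrt3}{128}\Big)\E[Z^2\mid h].
\]
Averaging over $h$ and using \eqref{eq:V} proves (i).
\end{proof}

\end{document}
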